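# Tight Regret Bounds for Short-Sighted Probabilistic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Short-Sighted Probabilistic Planner (SSiPP) acts in a Stochastic Shortest Path Problem (SSP) by repeatedly solving a smaller problem around its current state. Trevizan and Veloso [1] gave conditions under which it terminates and is optimal in the limit. We determine how much this costs. Consider an SSP with $n$ non-goal states, costs at least 1, optimal values at most $B$ and nonzero transition probabilities at least $p$. Under the conditions of [1], the expected regret of SSiPP, summed over infinitely many runs, is at most $2B^np^{-n(n-1)/2}$. In particular, only finitely many suboptimal actions are ever executed. We refine this bound by the number of states updated per iteration and prove a lower bound whose two exponents match to leading order. For $p=1/2$ and polynomial $B\ge4n^2$, the worst case is $2^{n^2/2\pm O(n\log n)}$. Trajectory-based and depth-based SSiPP themselves have worst-case regret $2^{\Theta(n^2)}$. The cause is that SSiPP can lower values it has already learned. Forbidding this reduces the regret to $(n-1)B$, which is also essentially tight.

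## 1 Introduction

A planner that cannot afford a policy for the whole state space can plan for a region around its current state and use heuristic estimates at the boundary. If it also stores what it computes, the estimates improve from run to run. The practical question is how much extra cost it pays while they improve.

One kind of answer is asymptotic. LRTA\* [4] and RTDP [5] converge from admissible heuristics, and labeling schemes detect convergence [6, 7]. SSiPP was introduced for regions of bounded depth [2, 3]. The main result of [1] (Theorem 3 and Corollary 4 there) extends termination and asymptotic optimality to a general class of regions, including those defined by trajectory probabilities. It gives no bound on the time or cost involved.

A second kind of answer charges the extra cost to increases of the stored values. Koenig [8] does this for minimax search with local search spaces. Efroni et al. do it for finite-horizon RTDP [9] and its lookahead version [10], and Leclère [11] for stochastic dual dynamic programming. In these analyses the stored values move in only one direction.

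SSiPP does not have this property. It overwrites values only at the states that its local policy can reach, so a later iteration can undo the work of an earlier one, even when the heuristic is zero. Value decreases are also known in CG-iLAO\* [12], which has a mechanism to handle them. For SSiPP they put the bounds above out of reach. They also leave a gap in [1], where the proof of Lemma 2 takes the stored values to be a lower bound on the local solution.

In this paper we prove a finite regret bound for the unmodified algorithm under the hypotheses of [1], without using monotonicity. We then show that the bound is tight in its exponents. To our knowledge, these are the first upper and lower regret bounds for SSiPP.

Section 2 fixes the model, and Section 3 proves the upper bound. Section 4 gives the lower bounds. Section 5 analyzes the monotone variant, and Section 6 lists what remains open.

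## 2 Background

Let $\langle \mathsf S,s_0,\mathsf G,\mathsf A,P,C\rangle$ be a finite SSP with positive costs. As in [1], we assume *reachability*: from every state some goal can be reached with positive probability. Then the optimal value function $V^*$ is finite and is the unique solution of the Bellman equations. It is attained by a stationary deterministic policy that reaches a goal with probability 1 from every state [13].

Write $\mathsf N=\mathsf S\setminus\mathsf G$ and $n=|\mathsf N|\ge2$, with $s_0\in\mathsf N$. Scale the costs so that each is at least 1. Let $B\ge\max\{2,\max_sV^*(s)\}$, and let $p>0$ be a lower bound on the nonzero transition probabilities.

The heuristic satisfies $0\le H\le V^*$ and need not be consistent. Nonnegativity loses no generality. Adding a constant to $H$ on $\mathsf N$ and to the cost of every transition into $\mathsf G$ changes no decision and only adds that constant to $B$.

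**Definition 1** (window). *A window for $s\in\mathsf N$ is a set $\mathsf W$ with $s\in\mathsf W\subseteq\mathsf N$. Given stored values $V$, its short-sighted SSP follows the original transitions and costs until the first state $x\notin\mathsf W$, called the exit, and then charges $V(x)$.*

The conditions of [1, Definition 5], with costs as in that paper, say that the generator returns such a problem. The window is its set of non-goal states. We allow the generator to use the entire history. The two generators studied in [1] are:

- **depth-based**, where $\mathsf W$ contains the non-goal states reachable from $s$ in fewer than $t$ actions;
- **trajectory-based**, where $\mathsf W$ contains the non-goal states reachable from $s$ by some trajectory of probability at least $\rho$.

Algorithm 1 restates SSiPP [1], with consecutive runs joined into one sequence.

> **Algorithm 1.** Set $V_1=H$ and $s_1=s_0$. For $k=1,2,\dots$:
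>
> 1. Obtain a window $\mathsf W_k$ for the *root* $s_k$. Solve its short-sighted SSP with exit values $V_k$, obtaining values $\hat V_k$ and an optimal policy $\pi_k$.
> 2. Let $\mathsf U_k$ be the set of window states, and $\mathsf X_k$ the set of exits, that $\pi_k$ can reach from $s_k$. Set $V_{k+1}=\hat V_k$ on $\mathsf U_k$ and $V_{k+1}=V_k$ elsewhere.
> 3. Execute $\pi_k$ until an exit $\xi_k$ is reached. If $\xi_k\notin\mathsf G$, set $s_{k+1}=\xi_k$. Otherwise the *run* ends and $s_{k+1}=s_0$.

We write $\mathbb E_k$ for expectation given the history through step 2 of iteration $k$. The *gap* of an action is
$$\Delta(s,a)=\sum_{s'}P(s'|s,a)\,[C(s,a,s')+V^*(s')]-V^*(s)\ge0 .$$

**Definition 2** (regret). *Let $c_k$ be the cost paid in iteration $k$. The regret of that iteration is*
$$g_k=\mathbb E_k[c_k+V^*(\xi_k)]-V^*(s_k),$$
*and the total regret is $\mathrm{Reg}=\sum_{k\ge1}g_k$.*

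By telescoping, $g_k$ is the conditional expectation of the sum of the gaps of the actions executed in iteration $k$. Hence $g_k\ge0$.

## 3 Regret of the Short-Sighted Probabilistic Planner

Let $w$ be an upper bound on $|\mathsf U_k|$ for all $k$. One can always take $w=n$, or the size of the largest window. Define
$$K(n,w)=\sum_{j=1}^{n-1}\min\{j,w\}\le\frac{n(n-1)}2 .$$

Let $\varepsilon_k=V^*-V_k$ be the error of the stored values. The relative error is $f_k=\varepsilon_k/V^*$ on $\mathsf N$ and $f_k=0$ on $\mathsf G$. Set
$$m_k=\max_{x\in\mathsf X_k}f_k(x),\qquad \eta=\max_s f_1(s)\le1,\qquad\gamma=1-1/B .$$

**Lemma 1.** *For every $k$:*

1. *$0\le V_k\le V^*$, and $\hat V_k\le V^*$ on $\mathsf W_k$;*
2. *$g_k\le\mathbb E_k[\varepsilon_k(\xi_k)]-\varepsilon_{k+1}(s_k)\le Bm_k$;*
3. *$f_{k+1}(s)\le\gamma m_k$ for all $s\in\mathsf U_k$;*
4. *each $x\in\mathsf X_k$ is the exit with conditional probability at least $p^{|\mathsf U_k|}$.*

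*Proof.* (1) Suppose $0\le V_k\le V^*$. Following an optimal policy of the original SSP until it leaves the window has local cost at most $V^*$. So $0\le\hat V_k\le V^*$, and the claim follows by induction.

(2) We have $\mathbb E_k[c_k+V_k(\xi_k)]=\hat V_k(s_k)\le V_{k+1}(s_k)$, which gives the first inequality. The second follows from $\varepsilon_{k+1}\ge0$ and from $\varepsilon_k\le Bm_k$ on $\mathsf X_k$.

(3) Follow $\pi_k$ from $s\in\mathsf U_k$. Let $c\ge1$ be the expected cost until the exit $\xi\in\mathsf X_k$. Since $c+\mathbb E V^*(\xi)\ge V^*(s)$,
$$V_{k+1}(s)\ge c+(1-m_k)\,\mathbb EV^*(\xi)\ge m_k+(1-m_k)V^*(s).$$
Thus $f_{k+1}(s)\le m_k(1-1/V^*(s))\le\gamma m_k$.

(4) A shortest path from $s_k$ to $x$ under $\pi_k$ visits each state of $\mathsf U_k$ at most once. $\square$

An iteration can therefore copy the error of one exit to many states, shrinking it only by the factor $\gamma$. Progress occurs when that exit is actually reached, because it becomes the root and its old value is never read again. We measure this with a potential that ignores the root and weights the other errors by their rank.

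**Lemma 2.** $\displaystyle\mathbb E\sum_{k\ge1}m_k\le2\eta B^{n-1}p^{-K(n,w)}$.

*Proof.* For $1\le j\le n-1$, let
$$\theta_j=p^{\min\{j,w\}},\qquad T_0=0,\qquad T_j=\frac B{\theta_j}(T_{j-1}+1).$$
The differences $T_j-T_{j-1}=(B/\theta_j-1)T_{j-1}+B/\theta_j$ are positive and nondecreasing. Hence $\Psi(i)=T_{n-1}-T_{n-1-i}$ is increasing and concave on $\{0,\dots,n-1\}$, with $\Psi(0)=0$. Define
$$\Phi_k=\int_0^1\Psi\big(\#\{s\in\mathsf N\setminus\{s_k\}:f_k(s)>u\}\big)\,du .$$
We claim that
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-m_k.\tag{1}$$

Fix $k$, write $m=m_k$, and put
$$A(u)=\#\{s\in\mathsf N\setminus\mathsf U_k:f_k(s)>u\},\qquad A'(u)=\#\{s\in\mathsf N\setminus\{s_{k+1}\}:f_{k+1}(s)>u\}.$$
Since $s_k\in\mathsf U_k$, we have $\int\Psi(A)\le\Phi_k$, while $\int\Psi(A')=\Phi_{k+1}$. By Lemma 1(3),
$$A'(u)\le A(u)\quad\text{for all }u\ge\gamma m.\tag{2}$$
This proves (1) when $m=0$.

Suppose $m>0$, and choose $x\in\mathsf X_k$ with $f_k(x)=m$. Then $x\in\mathsf N\setminus\mathsf U_k$. Let $i=A(\gamma m)$ and $j=n-i$, so that $1\le i\le n-1$. The $i$ states counted by $A(\gamma m)$ lie outside $\mathsf U_k$, so $|\mathsf U_k|\le\min\{j,w\}$. By Lemma 1(4), the event $\xi_k=x$ has probability at least $\theta_j$.

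On this event $s_{k+1}=x$. For $u\in[\gamma m,m)$ we then have $A'(u)\le A(u)-1$ and $1\le A(u)\le i$. Concavity gives
$$\Psi(A(u))-\Psi(A'(u))\ge\Psi(i)-\Psi(i-1)=T_j-T_{j-1}.$$
This interval has length $m/B$.

For $u<\gamma m$, whichever exit occurs, we have $A(u)\ge i$ and $A'(u)\le n-1$. Therefore $\Psi(A'(u))-\Psi(A(u))\le T_{j-1}$. Combining these two estimates with (2),
$$\Phi_k-\mathbb E_k\Phi_{k+1}\ge m\Big[\frac{\theta_j}B(T_j-T_{j-1})-\gamma T_{j-1}\Big]=m\Big[1+\frac{1-\theta_j}BT_{j-1}\Big]\ge m .$$
This proves (1).

Summing (1) gives $\mathbb E\sum_km_k\le\Phi_1\le\eta T_{n-1}$. Finally, every factor $B/\theta_j$ is at least 2, so
$$T_{n-1}=\sum_{l=1}^{n-1}\prod_{j=l}^{n-1}\frac B{\theta_j}\le2B^{n-1}p^{-K(n,w)}.\qquad\square$$

**Theorem 3.** *Assume reachability and an admissible heuristic. For every generator satisfying Definition 1, and any tie-breaking,*
$$\mathbb E[\mathrm{Reg}]\le\Lambda:=2\eta\,B^n\,p^{-K(n,w)} .$$
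*For every $J$, the expected total cost of the first $J$ runs is at most $JV^*(s_0)+\Lambda$. In particular, every run terminates with probability 1.*

*Proof.* The regret bound follows from Lemmas 1(2) and 2. Let $I_k$ indicate that iteration $k$ belongs to one of the first $J$ runs. This is known before the iteration starts. Telescoping within each run gives, for every $l$,
$$\sum_{k\le l}I_k\,[V^*(s_k)-V^*(\xi_k)]\le JV^*(s_0).$$
By Definition 2, $\mathbb E\sum_{k\le l}I_kc_k\le JV^*(s_0)+\Lambda$. Let $l\to\infty$. Termination follows because $c_k\ge1$. $\square$

**Corollary 4.** *Under the same hypotheses:*

1. *The expected number of suboptimal actions ever executed is at most $\Lambda/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest positive gap.*
2. *If $V^{(J)}$ denotes the stored values after run $J$, then $\sum_{J\ge1}\mathbb E[V^*(s_0)-V^{(J)}(s_0)]\le\Lambda$.*
3. *With probability 1, there is an optimal policy $\pi^*$ such that $V_k\to V^*$ on all states that $\pi^*$ can reach from $s_0$.*

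*Proof.* (1) The expected sum of all executed gaps is $\mathbb E[\mathrm{Reg}]$.

(2) Every run updates $s_0$. If its last such update is in iteration $k$, the remaining error is at most $Bm_k$ by Lemma 1(3). Different runs give different $k$, so Lemma 2 applies.

(3) Let $\mathsf Z\ni s_0$ be the set of states visited infinitely often. Each $s\in\mathsf Z\cap\mathsf N$ lies in $\mathsf U_k$ infinitely often, and $m_k\to0$ almost surely by Lemma 2. So $f_k(s)\to0$.

Let $\pi^*(s)$ be an action executed infinitely often at $s$. Almost surely it has gap zero, by (1), and all its outcomes lie in $\mathsf Z$. Thus $\pi^*$ stays in $\mathsf Z$ and has expected cost at most $V^*(s_0)$. As costs are at least 1, it reaches a goal with probability 1 and is optimal. $\square$

## 4 Worst-Case Problems

Every SSP built directly in this section has one goal. The only way to reach it is an action *quit*, available in every non-goal state at cost $B$. So $V^*=B$ on $\mathsf N$, and the gap of any other action equals its cost. In all the executions below, the local optimal action is unique at every updated state, so tie-breaking plays no role.

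### 4.1 Arbitrary generators

**Theorem 5.** *Let $n\ge4$, $w\ge2$, $p\le1/2$ and $B\ge4n^2$. There are an SSP with these parameters and a generator such that, with $H=0$, no iteration updates more than $w$ states and the expected regret of the first run is at least*
$$\Big\lfloor\frac B{2n^2}\Big\rfloor^{n-2}p^{-K(n-2,\,w-1)} .$$

Since $K(n,w)-K(n-2,w-1)\le3n$, Theorems 3 and 5 determine the worst-case expected regret $R$ in this range:
$$\ln R=n\ln B+K(n,w)\ln(1/p)\pm O\big(\ln B+n\ln(n/p)\big).$$

*Proof.* Let $q=n-2$, $L=\lfloor B/(2n^2)\rfloor\ge2$ and $\ell(j)=\min\{j,w-1\}$. The non-goal states are $h$, $x_1,\dots,x_q$ and the initial state $y$, also written $x_0$. The actions other than quit cost 1:

- From $y$ or $h$, one can move deterministically to any other non-goal state.
- From $x_j$ with $j\ge1$, one action leads to $x_{\ell(j)-1}$ with probability $p$ and to $h$ otherwise.

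Let $\tau_j$ be the expected number of steps from $x_j$ to $y$ when $h$ moves directly to $y$. Then $\tau_0=0$ and $\tau_j=2-p+p\,\tau_{\ell(j)-1}$, so $1<\tau_j<3$ for $j\ge1$.

*Three kinds of iteration.* Assume for now that quitting is too expensive to be chosen in the following windows. We verify this below.

- **Move$(u)$** has root $y$ or $h$ and window $\mathsf N\setminus\{u\}$. The root moves directly to $u$ and receives the value $V(u)+1$.
- **Copy$(j)$** has root $x_j$ and window $\mathsf N\setminus\{y\}$. It sets $V(h)=V(y)+1$, and $V(x_i)=V(y)+\tau_i$ for $i=j$ and for $1\le i<\ell(j)$. The exit is $y$.
- **Probe$(j)$** has root $x_j$ and window $\mathsf N\setminus\{h,x_{j+1}\}$. It is used only when $V(x_{j+1})<V(h)$. Every window state then has local value at least $V(x_{j+1})+1$, so $y$ moves directly to $x_{j+1}$. The iteration sets $V(y)=V(x_{j+1})+1$ and otherwise updates only states $x_i$ with $i\le j$. The exit is $x_{j+1}$ with probability $p^{\ell(j)}$ and $h$ otherwise.

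Each of these updates at most $w$ states.

Let **Refill$(j)$** consist of Copy$(j)$ followed, for $l=j-1,\dots,1$, by Move$(h)$, Move$(x_l)$ and Copy$(l)$. If it starts with $V(y)=v$, then it ends at $y$ with
$$V(x_l)=v+2(j-l)+\tau_l\quad(1\le l\le j),\qquad V(h)=v+2j-1.\tag{3}$$
It does not change $x_{j+1},\dots,x_q$.

*The generator.* It keeps counters $d_1,\dots,d_q\in\{0,\dots,L-1\}$, initially zero, and works in cycles. A cycle starts at $y$ with Move$(x_1)$, which we call an *arrival* at $x_1$. On an arrival at $x_j$, the generator increments $d_j$ modulo $L$ and proceeds as follows.

- If $d_j\ne0$, it performs Refill$(j)$, ending the cycle.
- If $d_j=0$ and $j<q$, it performs Probe$(j)$. Exit $x_{j+1}$ counts as an arrival at $x_{j+1}$. After exit $h$, it performs Move$(x_j)$ and Refill$(j)$, ending the cycle.
- If $d_j=0$ and $j=q$, it returns the window $\mathsf N$. The planner then quits.

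*Invariants.* At the start of every cycle:

- (a) $V(x_1)\ge\dots\ge V(x_q)$;
- (b) $V(x_j)\le M_j:=(2q+2)\sum_{i=j}^q(d_i+1)$ for $1\le j\le q$;
- (c) $V(x_2)<V(h)\le V(x_1)$, except in the first cycle.

Initially (a) and (b) hold, and the first cycle has no probe because $L\ge2$. Consider any cycle, and write $V^\circ$ for the values at its start. The probes preceding an arrival at $x_j$ change neither $h$ nor $x_j,\dots,x_q$. So at that arrival $V(y)=V^\circ(x_j)+1$, and (a) and (c) give the condition required by Probe$(j)$.

Suppose the cycle ends with Refill$(j)$. Then (3) holds with $v=V^\circ(x_z)+1$, where $z=j$ if $d_j\ne0$ and $z=j+1$ if $d_j=0$. Invariants (a) and (c) follow from (3), from $1<\tau_l<3$, and from $v>V^\circ(x_i)$ for all $i>j$.

Every value written by a Copy in this cycle is at most $V^\circ(x_z)+2q+2$. In both cases the new $M_j$ equals the old $M_z$ plus $2q+2$. Since $M_l\ge M_j$ for $l\le j$, invariant (b) is preserved.

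*Quitting is not chosen early.* In each of the three kinds of window, an exit can be reached from any window state, without quitting, in at most 3 expected steps. Let $M=(2q+2)qL$. Copies write values at most $M$ by the argument above. Probes read exit values at most $M$, so they write values at most $M+3$. Moves write values at most $M+4$. Every window state therefore has a policy of local cost at most $M+7<2n^2L\le B$. This justifies the assumption, by induction over the iterations.

*Counting.* Let $N_j$ be the number of arrivals at $x_j$ during the run. Then $N_q=L$. The run ends in a cycle in which every probe succeeds. So for $j<q$, $N_j$ is $L$ times the number of calls of Probe$(j)$ needed to obtain $N_{j+1}$ successes.

Realize the outcomes of the probes at each level as a separate independent Bernoulli sequence. The number $N_{j+1}$ depends only on the sequences of levels above $j$. Hence $\mathbb EN_j=Lp^{-\ell(j)}\,\mathbb EN_{j+1}$, and
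$$\mathbb EN_1=L^q\,p^{-K(n-2,\,w-1)}.$$
Each arrival at $x_1$ uses an action of gap 1. $\square$

### 4.2 Depth-based and trajectory-based generators

The generator of Theorem 5 uses memory. We now show that exponential regret also occurs with the two generators of [1]. First, both can imitate any fixed assignment of windows.

**Lemma 6.** *Take an SSP whose costs depend only on the state and action, an admissible heuristic $H$, and a fixed window $\mathsf W(s)$ for each $s\in\mathsf N$.*

1. *For each $\rho\in(0,1)$, there is an SSP on the same states on which trajectory-based SSiPP reproduces SSiPP with windows $\mathsf W$. Values and regrets are multiplied by $2/\rho$, and nonzero probabilities are at least $\min\{p\rho/2,\,1-\rho\}$.*
2. *For each $t\ge2$, there is an SSP with $tn$ non-goal states and the same $p$ on which depth-based SSiPP does the same, with values and regrets multiplied by $t$.*

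*Proof.* (1) Slow down every action: at its original cost, it makes its original transition with probability $\rho/2$ and otherwise stays in place. With heuristic $2H/\rho$, this scales all values by $2/\rho$ and preserves exit distributions.

For each $u\in\mathsf W(s)\setminus\{s\}$, add an action at $s$ that reaches $u$ with probability $\rho$ and otherwise stays. Give it cost $2B/\rho+1$. By Lemma 1(1), it is never optimal in any window.

Each state of $\mathsf W(s)$ now has a trajectory from $s$ of probability at least $\rho$. A trajectory to any other state changes state either by a slowed action or at least twice by added actions. Its probability is at most $\max\{\rho/2,\rho^2\}<\rho$.

(2) Replace each $s\in\mathsf N$ by a path $s^0\to\dots\to s^{t-1}$ of unit-cost actions. Put the original actions at $s^{t-1}$. Redirect each non-goal outcome $u$ to $u^0$, and replace each cost $C$ by $tC-(t-1)$. Use the heuristic $tH(s)$ at $s^0$ and zero elsewhere.

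At $s^{t-2}$, add deterministic actions of cost $tB+1$ to every state on the paths of $\mathsf W(s)\setminus\{s\}$. These are never optimal. The non-goal states at distance less than $t$ from $s^0$ are exactly those on the paths of $\mathsf W(s)$. Every non-goal exit that an optimal policy can reach has the form $u^0$. $\square$

**Theorem 7.** *Fix the trajectory-based generator with any $\rho\in(0,1)$, or the depth-based generator with any $t\ge2$. There are families of SSPs with $B=O(n)$ and $p=\Omega(1)$ on which the expected regret of the first run is:*

1. *$2^{\Omega(n^2)}$, with $H=0$;*
2. *$2^{\Omega(n)}$, with an admissible heuristic and with $O(1)$ states in every short-sighted SSP.*

*The constants depend on $\rho$ or $t$. By Theorem 3, the order of the exponent in (1) is optimal.*

*Proof.* By Lemma 6, it suffices to give fixed windows. Below, $u\to\{v,v'\}$ denotes an action at $u$ with two equally likely outcomes.

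(1) The non-goal states are the initial state $h$, together with $x_1,\dots,x_{q+1}$, $r_1,\dots,r_q$ and $y_1,\dots,y_q$. Let $B=q+5$. For $1\le j\le q$ and $1\le i<q$, there are unit-cost actions
$$h\to x_1,\quad x_j\to x_{j+1},\quad x_j\to r_j,\quad r_j\to\{y_1,h\},\quad y_i\to\{y_{i+1},h\},\quad y_q\to\{x_j,x_{j+1}\}.$$
The windows are
$$\mathsf W(h)=\mathsf N\setminus\{x_1\},\qquad\mathsf W(x_j)=\mathsf N\setminus\{r_j\},\qquad\mathsf W(r_j)=\mathsf N\setminus\{h,x_{j+1}\}.$$
All other states have window $\mathsf N$.

An *attempt* begins whenever $h$ is the root. We show that at these times
$$V(x_1)\ge\dots\ge V(x_{q+1}),\qquad V(x_j)\le q+1-j,\qquad V(r_j)\le q+3.\tag{4}$$
This holds initially. Root $h$ moves to $x_1$ and receives $V(x_1)+1\le q+1$. A root $x_j$ with $j\le q$ moves to $r_j$, because $V(r_j)+1<B$.

At root $r_j$, let $v=V(x_{j+1})$. This value is unchanged so far in the attempt, so $v<V(h)$. The state $x_j$ has local value $v+1$, attained by moving to $x_{j+1}$. Every other $x_l$ in the window has local value at least $v+2$. At $y_q$, the action with outcomes $\{x_j,x_{j+1}\}$ therefore has value $v+3/2$, and every other action has value at least $v+2$.

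By backward induction, $r_j$ and all the $y_i$ have local value at most $V(h)+2\le q+3$, so none of them quits. The iteration thus resets $V(x_j)$ to $v+1$. Its exit is $x_{j+1}$ with probability $2^{-q}$ and $h$ otherwise.

Consequently, an attempt that returns to $h$ from $r_J$ replaces $V(x_j)$ by the old $V(x_{j+1})+1$ for each $j\le J$. This preserves (4). The run ends only when an attempt reaches $x_{q+1}$, which has probability $2^{-q^2}$. Each attempt uses an action of gap 1, so the expected regret is at least $2^{q^2}$, with $n=3q+2$.

(2) The non-goal states are $x_1,\dots,x_{q+1}$, $r_1,\dots,r_q$, $b_1,\dots,b_q$ and $y_0,\dots,y_q$. The initial state is $y_0$. Let $u_j=2(q+1-j)$, $M=2q+1$ and $B=M+4$. For $1\le j\le q$, define:

| State | Actions other than quit (cost) | $H$ | Window |
|---|---|---|---|
| $y_0$ | $x_1$ (1) | $M$ | $\{y_0\}$ |
| $x_j$ | $r_j$ (1); $b_j$ (1) | $u_j$ | $\{x_j\}$ |
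| $r_j$ | $\{x_j,y_j\}$ $\big(1+(M-u_j)/2\big)$ | $M+1$ | $\{r_j,x_j,b_j\}$ |
| $b_j$ | $x_{j+1}$ (1); $y_{j-1}$ (2) | $M+2$ | $\{b_j,x_{j+1}\}$ |
| $y_j$ | $b_j$ $(M-u_j+1)$ | $M$ | $\{y_j\}$ |
| $x_{q+1}$ | none | $0$ | $\{x_{q+1}\}$ |

Start an attempt at $y_0$ with $V=H$. The root keeps value $M$ and moves to $x_1$. A root $x_j$ with $j\le q$ moves to $r_j$, at value $M+2$. At root $r_j$, the local policy uses $x_j\to b_j\to x_{j+1}$ and writes
$$V(b_j)=u_j-1,\qquad V(x_j)=u_j,\qquad V(r_j)=M+1.$$
The exit is $x_{j+1}$ or $y_j$, each with probability $1/2$.

After exit $y_j$, the roots are $y_j,b_j,y_{j-1},\dots,b_1,y_0$. Indeed, root $y_l$ keeps value $M$ and moves to $b_l$. At root $b_l$, moving to $y_{l-1}$ has value $M+2$. Moving to $x_{l+1}$ has value at least $M+3$, because either $l=q$, or $V(r_{l+1})=M+1$ and $V(b_{l+1})=M+2$. So $V(b_l)$ is restored to $M+2$, and the next attempt again starts with $V=H$.

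An attempt reaches $x_{q+1}$ with probability $2^{-q}$. The expected regret is therefore at least $2^q$, with $n=4q+2$. Windows and out-degrees are bounded, and they remain bounded under Lemma 6. $\square$

The first construction exhibits the gap in [1] mentioned in the introduction. In the second attempt, root $x_1$ stores $V(r_1)+1>2$. The very next iteration lowers that value to $V(x_2)+1\le2$.

## 5 Monotone Short-Sighted Probabilistic Planner

These lower bounds all depend on overwriting a learned value by a smaller one. The usual safeguard from real-time search [8] prevents this. *Monotone SSiPP* is Algorithm 1 with the update
$$V_{k+1}(s)=\max\{V_k(s),\hat V_k(s)\}\qquad(s\in\mathsf U_k).$$
The proofs in Section 3 use only $\hat V_k\le V_{k+1}\le V^*$ on $\mathsf U_k$, so they remain valid. Part (1) of the next theorem adapts the charging argument of [8, 9] to stochastic problems with cycles and arbitrary windows.

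**Theorem 8.** *Let $E=\sum_{s\in\mathsf N}\varepsilon_1(s)$ and $b=\max_s\varepsilon_1(s)$. For Monotone SSiPP with any generator:*

1. *$\mathbb E[\mathrm{Reg}]\le E-\varepsilon_1(s_0)\le(n-1)B$. This also holds for the unmodified SSiPP when $w=1$.*
2. *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}\le\Big(\sqrt{E+b}+\sqrt{b\ln(1/\delta)}\Big)^2 .$$

*Proof.* Let $Y_k=\varepsilon_k(s_k)$ and $D_k=\varepsilon_k(s_k)-\varepsilon_{k+1}(s_k)$. We have $Y_{k+1}\ge\varepsilon_k(\xi_k)$, since exits are not updated and goals have error zero. Lemma 1(2) gives
$$\mathbb E_kY_{k+1}\ge Y_k-D_k+g_k.\tag{5}$$

(1) In both stated cases, no error outside the root increases. So $\sum_s\varepsilon_{k+1}(s)\le\sum_s\varepsilon_k(s)-D_k$. By (5), the nonnegative quantity $\sum_s\varepsilon_k(s)-Y_k$ decreases by at least $g_k$ in conditional expectation. Its initial value is $E-\varepsilon_1(s_0)$.

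(2) If $b=0$, part (1) suffices. Otherwise take $0<\lambda<1/b$ and set $\kappa=\lambda/(1-\lambda b)$. Errors never increase, so $0\le D_k\le Y_k\le b$ and $\sum_kD_k\le E$. By (5),
$$\mathbb E_k[1-\lambda Y_{k+1}]\le(1-\lambda Y_k+\lambda D_k)\,e^{-\lambda g_k}\le(1-\lambda Y_k)\,e^{\kappa D_k-\lambda g_k}.$$
Thus $(1-\lambda Y_k)\exp\big(\sum_{j<k}(\lambda g_j-\kappa D_j)\big)$ is a supermartingale with initial value at most 1. By monotone convergence,
$$\mathbb E\,e^{\lambda\mathrm{Reg}}\le\frac{e^{\kappa E}}{1-\lambda b}\le e^{\kappa(E+b)}.$$
For $z>E+b$, choose $1-\lambda b=\sqrt{(E+b)/z}$. Markov's inequality gives
$$\Pr[\mathrm{Reg}\ge z]\le\exp\big(-(\sqrt z-\sqrt{E+b})^2/b\big).\qquad\square$$

Part (1) is tight up to a factor $1-1/B$. Let every state have a quit action of cost $B$, and let $s_0$ also have an action of cost $B-1$ to each of the other $n-1$ non-goal states. With $H=0$ and singleton windows, the planner tries each of these actions once, for a regret of $(n-1)(B-1)$.

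## 6 Conclusion

We strengthened the termination and asymptotic optimality theorem for SSiPP to a bound on its total regret, $2B^np^{-K(n,w)}$, under the same hypotheses. Both exponents are optimal to leading order, in the sense made precise after Theorem 5. The worst case is at most $(n-1)B$ when only the root is updated, and it becomes exponential as soon as two states may be updated. Taking a maximum in the update restores the linear bound for every generator.

Our lower bounds concern the update as printed in [1], and implementations that retain more of the solver's values may behave differently. For the trajectory-based and depth-based generators we determined the order $n^2$ of the exponent, but not its constant. The trajectory-based case $\rho=1$ is covered by the upper bound only.

## References

[1] F. W. Trevizan and M. M. Veloso. Trajectory-based short-sighted probabilistic planning. In *Advances in Neural Information Processing Systems*, 2012.

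[2] F. W. Trevizan and M. M. Veloso. Short-sighted stochastic shortest path problems. In *Proc. of ICAPS*, 2012.

[3] F. W. Trevizan and M. M. Veloso. Depth-based short-sighted stochastic shortest path problems. *Artificial Intelligence*, 216, 2014.

[4] R. E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42, 1990.

[5] A. G. Barto, S. J. Bradtke, and S. P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72, 1995.

[6] B. Bonet and H. Geffner. Labeled RTDP: Improving the convergence of real-time dynamic programming. In *Proc. of ICAPS*, 2003.

[7] L. Pineda, K. H. Wray, and S. Zilberstein. Fast SSP solvers using short-sighted labeling. In *Proc. of AAAI*, 2017.

[8] S. Koenig. Minimax real-time heuristic search. *Artificial Intelligence*, 129, 2001.

[9] Y. Efroni, N. Merlis, M. Ghavamzadeh, and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. In *Advances in Neural Information Processing Systems*, 2019.

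[10] Y. Efroni, M. Ghavamzadeh, and S. Mannor. Online planning with lookahead policies. In *Advances in Neural Information Processing Systems*, 2020.

[11] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[12] J. Schmalz and F. Trevizan. Efficient constraint generation for stochastic shortest path problems. In *Proc. of AAAI*, 2024. arXiv:2401.14636.

[13] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.
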